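# Automata Learning: A Short Proof for Generalized L\*

Claude

*Autonomous unpublished manuscript*

**Abstract.** Urbat and Schröder lifted Angluin's L\* algorithm to adjoint automata in a category and proved that it computes the minimal automaton of every Noetherian target. We give a short, self-contained proof of this theorem. It rests on a single simulation lemma, which says that every counterexample visits a state of the target that the observation table has not yet reached. The proof involves no comparison of successive hypotheses, no corecursive algebras and no auxiliary invariants. It also removes a pullback preservation assumption and sharpens the bound on equivalence queries. For nominal automata, the new bound is the number of orbits of the target.

## 1 Introduction

In active automata learning, a learner reconstructs an unknown automaton from membership and equivalence queries. Angluin's L\* algorithm [4] does so by growing an observation table until the automaton read off from it, the *hypothesis*, is correct. Urbat and Schröder [13] formulated this algorithm for automata in a category whose transition functor has a right adjoint, which includes deterministic, weighted, sorted and nominal automata. Their main theorem [13, Theorem 4.12] states that the algorithm halts with the minimal automaton whenever the target $Q$ is Noetherian.

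The hard part is to show that counterexamples cause progress. The original proof first establishes that the rows of the table form a recursive coalgebra, by an induction using pullbacks. It then verifies three invariants of the algorithm: the rows are pointed, and the columns are co-pointed and corecursive. Finally, it supposes that a table stays closed and consistent after a counterexample is added, and derives a contradiction by constructing a homomorphism from the old hypothesis to the new one.

We replace this development by a direct argument. For classical automata it reads as follows. Let $R$ be the set of states of $Q$ reached by the row labels, and let $d$ send each state in $R$ to its row, which is a state of the hypothesis $H$. The map $d$ respects outputs and all transitions inside $R$. So if the run of $Q$ on a word stays in $R$, its image under $d$ is the run of $H$, and the two automata agree on that word. In short:

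> *Every counterexample leaves $R$.*

In a category, this takes one diagonal fill-in (Lemma 5.2) and the uniqueness of runs, which we obtain by unfolding an equation finitely often (Lemma 5.1). Every step of the algorithm then strictly enlarges a subobject or a quotient of $Q$, so the algorithm terminates. Applied to the rows themselves, the same lemma yields minimality.

**Related work.** The categorical treatment of observation tables begins with Jacobs and Silva [9]. Viewing a table as a composite through the target, and building the hypothesis by diagonal fill-in, are ideas from the CALF framework [8]. Barlocco, Kupke and Rot [5] brought recursive coalgebras into learning. The algorithm, and the two chains that measure its progress, are taken from [13]. Our treatment of the two extension steps condenses the one given there.

The closest other proof is due to van Heerdt, Kappé, Rot, Sammartino and Silva [7], for a related algorithm that learns generalised tree automata. They already record that the reached subobject grows strictly (their Lemma 5.7). The two cancellation arguments that we use to identify runs and to prove minimality have counterparts in their Proposition 4.3 and Theorem 5.8. However, their analysis of counterexamples (Theorem 4.8) again passes through a second hypothesis and a homomorphism into it. They also assume recursiveness of rows and counterexamples, which in the present setting must be proved. Our contribution is to obtain strict growth directly from a single hypothesis, and recursiveness without pullbacks. The unfolding used for the latter resembles the halting property studied by Adámek, Lücke and Milius [3] for set functors.

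Colcombet, Petrişan and Stabile [6] prove termination of a functorial version of L\* under a Noetherian condition. Their automata have one transition morphism per letter of a finite alphabet, so their theorem does not cover arbitrary adjoint automata.

## 2 Preliminaries

We assume basic category theory and write $g\cdot k$ for composition. The unique morphisms from the initial object and to the terminal object are $0_X\colon 0\to X$ and $!_X\colon X\to 1$.

**Factorization systems.** Let $(\mathcal E,\mathcal M)$ be a factorization system [2] that is *proper*, i.e. $\mathcal E$ consists of epimorphisms and $\mathcal M$ of monomorphisms. *Diagonal fill-in* means that whenever $m\cdot f=g\cdot e$ with $e\in\mathcal E$ and $m\in\mathcal M$, there is a unique $d$ with $d\cdot e=f$ and $m\cdot d=g$.

*Subobjects* are $\mathcal M$-morphisms and *quotients* are $\mathcal E$-morphisms, both taken up to isomorphism. We put $m\le m'$ if $m=m'\cdot k$ for some $k$, and $e\le e'$ if $e=k\cdot e'$ for some $k$. An object is *Noetherian* if neither its subobjects nor its quotients contain an infinite strictly ascending chain.

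**Images.** If $g=m\cdot e$ is an $(\mathcal E,\mathcal M)$-factorization, we write $\operatorname{im}g=m$ and $\operatorname{coim}g=e$. We use the following standard facts and their duals.

- **(I1)** $\operatorname{im}(g\cdot k)\le\operatorname{im}g$, by diagonal fill-in. In particular, $g\cdot k\in\mathcal E$ implies $g\in\mathcal E$.
- **(I2)** $\operatorname{im}(k\cdot g)=\operatorname{im}(k\cdot\operatorname{im}g)$, since $\mathcal E$ is closed under composition.

**Initial algebras.** If an endofunctor $B$ preserves the colimit of the chain $0\to B0\to B^20\to\cdots$, with injections $j_n$, then this colimit carries the initial $B$-algebra. Its structure $\alpha$ satisfies $\alpha\cdot Bj_n=j_{n+1}$ [1]. The dual statement holds for final coalgebras.

## 3 Adjoint Automata

**Assumptions 3.1.** Throughout, $\mathscr D$ is a category with a proper factorization system $(\mathcal E,\mathcal M)$, an endofunctor $F$, and objects $I$ and $O$, such that:

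1. $\mathscr D$ is complete and cocomplete;
2. $0_I\in\mathcal M$ and $!_O\in\mathcal E$;
3. $F$ has a right adjoint $G$;
4. $F$ preserves $\mathcal E$, the functor $F_I=I+F$ preserves $\mathcal M$, and $G_O=O\times G$ preserves $\mathcal E$.

These are the assumptions of [13], without the requirement that $F_I$ preserve pullbacks of $\mathcal M$-morphisms. Since $F$ is a left adjoint, $F_I$ preserves epimorphisms and colimits of $\omega$-chains. Dually, $G_O$ preserves limits of $\omega^{\mathrm{op}}$-chains.

**Definition 3.2 (Automaton).** An *automaton* is an object $A$ with morphisms
$$\delta_A\colon FA\to A,\qquad i_A\colon I\to A,\qquad f_A\colon A\to O.$$
It is an $F_I$-algebra via $\alpha_A=[i_A,\delta_A]$ and a $G_O$-coalgebra via $\gamma_A=\langle f_A,\delta_A^@\rangle$, where $\delta_A^@\colon A\to GA$ is the transpose of $\delta_A$. A *homomorphism* of automata is an $F_I$-algebra homomorphism $g\colon A\to A'$ with $f_{A'}\cdot g=f_A$. By transposition, it is also a $G_O$-coalgebra homomorphism.

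**Notation 3.3.** The initial algebra $(\mu F_I,\alpha)$ is the colimit of the chain of morphisms $w_n$, and the final coalgebra $\nu G_O$ is the limit of the cochain of morphisms $v_n$, where
$$w_n=F_I^n(0_{F_I0})\colon F_I^n0\to F_I^{n+1}0,\qquad v_n=G_O^n(!_{G_O1})\colon G_O^{n+1}1\to G_O^n1 .$$
We write $j_n$ for the colimit injections and $j_n'$ for the limit projections. Every automaton $A$ has a unique algebra homomorphism $e_A\colon\mu F_I\to A$ and a unique coalgebra homomorphism $m_A\colon A\to\nu G_O$.

**Definition 3.4 (Language, minimality).** The *language* of $A$ is $L_A=f_A\cdot e_A$. We call $A$ *reachable* if $e_A\in\mathcal E$. We call it *minimal* if it is reachable and every reachable automaton with the same language has a unique homomorphism into $A$. This property determines the minimal automaton $\mathsf{Min}(L)$ of a language $L$ up to isomorphism.

**Notation 3.5.** For an automaton $A$ and arbitrary morphisms $s\colon S\to F_I^N0$ and $t\colon G_O^K1\to T$, put
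$$s_A=e_A\cdot j_N\cdot s\colon S\to A,\qquad t_A=t\cdot j_K'\cdot m_A\colon A\to T.$$
From $e_A\cdot j_{N+1}=e_A\cdot\alpha\cdot F_Ij_N=\alpha_A\cdot F_I(e_A\cdot j_N)$ and its dual we get
$$(F_Is)_A=\alpha_A\cdot F_I(s_A),\qquad (G_Ot)_A=G_O(t_A)\cdot\gamma_A.\tag{1}$$

**Example 3.6.** Classical deterministic automata arise for $\mathscr D=\mathbf{Set}$, $F=\Sigma\times(-)$, $I=1$ and $O=2$. Here $F_I^N0$ is the set of words of length less than $N$, and its subcoalgebras are its prefix-closed subsets. The map $s_A$ sends a word to the state it reaches, and $t_A$ records the answers of a state to a set of tests.

## 4 The Generalized L\* Algorithm

We now recall the algorithm of [13] for a fixed target automaton $Q$. The routine checks that its constructions are well defined are in the Appendix. At each stage the learner holds a *pair* $(s,t)$, consisting of an $F_I$-subcoalgebra and a $G_O$-quotient algebra
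$$s\colon(S,\sigma)\rightarrowtail(F_I^N0,w_N),\qquad t\colon(G_O^K1,v_K)\twoheadrightarrow(T,\tau).$$
Thus $s\in\mathcal M$ and $F_Is\cdot\sigma=w_N\cdot s$, and dually for $t$. Since $j_{N+1}\cdot w_N=j_N$ and $v_K\cdot j'_{K+1}=j'_K$, every automaton $A$ satisfies
$$s_A=(F_Is)_A\cdot\sigma,\qquad t_A=\tau\cdot(G_Ot)_A.\tag{2}$$

**Definition 4.1 (Observation table).** The *table* of $(s,t)$ is $h_{s,t}=t_Q\cdot s_Q$, with $(\mathcal E,\mathcal M)$-factorization
$$S\xrightarrow{\;e_{s,t}\;}H_{s,t}\xrightarrow{\;m_{s,t}\;}T.$$
By (2), $h_{s,t}=h_{F_Is,t}\cdot\sigma=\tau\cdot h_{s,G_Ot}$. So by (I1) and its dual, there are unique morphisms $\mathsf{cl}$ and $\mathsf{cs}$ with
$$m_{F_Is,t}\cdot\mathsf{cl}=m_{s,t},\qquad \mathsf{cs}\cdot e_{s,G_Ot}=e_{s,t}.$$
The pair is *closed* if $\mathsf{cl}$ is invertible, i.e. $\operatorname{im}h_{s,t}=\operatorname{im}h_{F_Is,t}$. It is *consistent* if $\mathsf{cs}$ is invertible, i.e. $\operatorname{coim}h_{s,t}=\operatorname{coim}h_{s,G_Ot}$.

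**Definition 4.2 (Hypothesis).** Let $(s,t)$ be closed and consistent, and write $H,e,m$ for $H_{s,t},e_{s,t},m_{s,t}$. The morphisms
$$l=\mathsf{cl}^{-1}\cdot e_{F_Is,t}\colon F_IS\to H,\qquad r=m_{s,G_Ot}\cdot\mathsf{cs}^{-1}\colon H\to G_OT$$
satisfy $m\cdot l=h_{F_Is,t}$ and $r\cdot e=h_{s,G_Ot}$. The *hypothesis* is the automaton on $H$ with $i_H=l\cdot\mathsf{inl}$, with $f_H=\mathsf{outl}\cdot r$, and with $\delta_H$ the diagonal of the square
$$m\cdot(l\cdot\mathsf{inr})=(\mathsf{outr}\cdot r)^\#\cdot Fe.$$
Here $\mathsf{inl},\mathsf{inr}$ are injections, $\mathsf{outl},\mathsf{outr}$ are projections, and $(-)^\#$ is transposition.

By construction, $\alpha_H\cdot F_Ie=l$ and $f_H\cdot e=\mathsf{outl}\cdot h_{s,G_Ot}$. With (1) this gives
$$m\cdot\alpha_H\cdot F_Ie=t_Q\cdot\alpha_Q\cdot F_I(s_Q),\qquad f_H\cdot e=f_Q\cdot s_Q.\tag{3}$$
These two equations are all we shall use about the automaton structure of $H$.

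**Definition 4.3 (Counterexample).** A *counterexample* for $H$ is a subcoalgebra $c\colon(C,\kappa)\rightarrowtail(F_I^M0,w_M)$ with $L_H\cdot j_M\cdot c\ne L_Q\cdot j_M\cdot c$, that is,
$$f_H\cdot c_H\neq f_Q\cdot c_Q.$$
The subcoalgebra $s\vee c$ is the image of $[s,c]$, formed after moving $s$ and $c$ along the chain to a common stage.

> **Generalized L\*.** Start with $N=K=1$ and with $s$ and $t$ the identities of $F_I0\cong I$ and $G_O1\cong O$. Repeat the following two phases.
>
> **1.** Until $(s,t)$ is closed and consistent, apply these steps.
>
> - **Extend $s$** (if the pair is not closed). Choose a factorization $\sigma=s_1\cdot s_0$ with $s_0,s_1\in\mathcal M$ and $e_{F_Is,t}\cdot s_1\in\mathcal E$. Replace $s$ by $F_Is\cdot s_1$, with structure $F_Is_0\cdot s_1$.
> - **Extend $t$** (if the pair is not consistent). Choose a factorization $\tau=t_1\cdot t_0$ with $t_0,t_1\in\mathcal E$ and $t_0\cdot m_{s,G_Ot}\in\mathcal M$. Replace $t$ by $t_0\cdot G_Ot$, with structure $t_0\cdot G_Ot_1$.
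>
> **2.** Submit the hypothesis $H$ to the teacher. If $L_H=L_Q$, return $H$. Otherwise receive a counterexample $c$ and replace $s$ by $s\vee c$.

**Theorem 4.4 (cf. [13, Theorem 4.12]).** *Under Assumptions 3.1, let $Q$ be Noetherian. Then, for all choices made by learner and teacher, Generalized L\* halts with output $\mathsf{Min}(L_Q)$.*

## 5 Termination and Correctness

We prepare the proof with two lemmas. The first says that the run of an automaton on a subcoalgebra is determined by its one-step equation.

**Lemma 5.1 (Uniqueness of runs).** *Let $c\colon(C,\kappa)\rightarrowtail(F_I^M0,w_M)$ be a subcoalgebra and $A$ an automaton. Then $c_A$ is the only morphism $y\colon C\to A$ with $y=\alpha_A\cdot F_Iy\cdot\kappa$.*

*Proof.* By (1) and (2), $c_A$ is a solution. Consider the $M$-fold iterates
$$\bar\kappa=F_I^{M-1}\kappa\cdots F_I\kappa\cdot\kappa\colon C\to F_I^MC,\qquad \bar\alpha=\alpha_A\cdot F_I\alpha_A\cdots F_I^{M-1}\alpha_A\colon F_I^MA\to A.$$
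Since $c$ is a coalgebra homomorphism,
$$F_I^Mc\cdot\bar\kappa\;=\;w_{2M-1}\cdots w_M\cdot c\;=\;F_I^M(w_{M-1}\cdots w_0)\cdot c\;=\;F_I^M(c\cdot0_C)\cdot c,$$
where the last step uses that there is only one morphism $0\to F_I^M0$. Cancelling $F_I^Mc\in\mathcal M$ leaves $\bar\kappa=F_I^M(0_C)\cdot c$. Now let $y$ be any solution. Unfolding its equation $M$ times gives
$$y=\bar\alpha\cdot F_I^My\cdot\bar\kappa=\bar\alpha\cdot F_I^M(y\cdot 0_C)\cdot c=\bar\alpha\cdot F_I^M(0_A)\cdot c,$$
and the right-hand side does not depend on $y$. ∎

**Lemma 5.2 (Simulation).** *Let $(s,t)$ be closed and consistent, with $H,e,m$ as in Definition 4.2. If a subcoalgebra $c\colon(C,\kappa)\rightarrowtail(F_I^M0,w_M)$ satisfies $\operatorname{im}c_Q\le\operatorname{im}s_Q$, then*
$$m\cdot c_H=t_Q\cdot c_Q\qquad\text{and}\qquad f_H\cdot c_H=f_Q\cdot c_Q.$$
*In particular, $c$ is not a counterexample.*

*Proof.* Factorize $s_Q=\rho\cdot u$ with $u\colon S\twoheadrightarrow R$ in $\mathcal E$ and $\rho\colon R\rightarrowtail Q$ in $\mathcal M$. By assumption, $c_Q=\rho\cdot x$ for some $x\colon C\to R$. The square $m\cdot e=(t_Q\cdot\rho)\cdot u$ has a diagonal $d\colon R\to H$, so
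$$d\cdot u=e,\qquad m\cdot d=t_Q\cdot\rho.$$
Substitute $e=d\cdot u$ and $s_Q=\rho\cdot u$ into (3), and cancel the epimorphisms $F_Iu$ and $u$:
$$m\cdot\alpha_H\cdot F_Id=t_Q\cdot\alpha_Q\cdot F_I\rho,\qquad f_H\cdot d=f_Q\cdot\rho.$$
The first of these equations gives
$$m\cdot\alpha_H\cdot F_I(d\cdot x)\cdot\kappa\;=\;t_Q\cdot\alpha_Q\cdot F_I(c_Q)\cdot\kappa\;=\;t_Q\cdot c_Q\;=\;m\cdot d\cdot x.$$
As $m$ is monic, Lemma 5.1 shows that $c_H=d\cdot x$. Hence $m\cdot c_H=t_Q\cdot c_Q$ and $f_H\cdot c_H=f_Q\cdot\rho\cdot x=f_Q\cdot c_Q$. ∎

**Proof of Theorem 4.4.**

*Termination.* Associate with each pair the subobject $\operatorname{im}s_Q$ and the quotient $\operatorname{coim}t_Q$ of $Q$. Each update changes only one of $s$ and $t$, say to $s'$ or $t'$. We show that the associated subobject or quotient grows strictly.

1. *Extend $s$.* We have $s'_Q=(F_Is)_Q\cdot s_1$, so $s_Q=s'_Q\cdot s_0$ by (2), and $\operatorname{im}s_Q\le\operatorname{im}s'_Q$ by (I1). By the choice of $s_1$, the equation $h_{s',t}=m_{F_Is,t}\cdot(e_{F_Is,t}\cdot s_1)$ is an $(\mathcal E,\mathcal M)$-factorization. Since $(s,t)$ is not closed,
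$$\operatorname{im}(t_Q\cdot s'_Q)=\operatorname{im}h_{F_Is,t}\neq\operatorname{im}(t_Q\cdot s_Q).$$
Thus $\operatorname{im}s'_Q\ne\operatorname{im}s_Q$ by (I2).

2. *Extend $t$.* Dually, $t_Q=t_1\cdot t'_Q$ and $\operatorname{coim}(t'_Q\cdot s_Q)=\operatorname{coim}h_{s,G_Ot}\ne\operatorname{coim}(t_Q\cdot s_Q)$. Thus $\operatorname{coim}t_Q<\operatorname{coim}t'_Q$.

3. *Adding a counterexample $c$.* For $s'=s\vee c$, both $s_Q$ and $c_Q$ factor through $s'_Q$, so their images lie below $\operatorname{im}s'_Q$. Lemma 5.2 gives $\operatorname{im}c_Q\not\le\operatorname{im}s_Q$. Thus $\operatorname{im}s_Q<\operatorname{im}s'_Q$.

Since $Q$ is Noetherian, there are only finitely many updates. The algorithm therefore returns the hypothesis $H$ of some pair $(s,t)$, and $L_H=L_Q$.

*Minimality.* Regard $\mu F_I$ as an automaton with output $L_Q$. For every automaton $A$ with language $L_Q$, the morphism $e_A$ is then a homomorphism of automata, so $m_A\cdot e_A=m_{\mu F_I}$ by finality. Hence
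$$t_A\cdot e_A=t_Q\cdot e_Q\qquad\text{whenever }L_A=L_Q.\tag{4}$$
Lemma 5.2 with $c=s$ gives $m\cdot s_H=m\cdot e$, so $e_H\cdot j_N\cdot s=s_H=e\in\mathcal E$. By (I1), $H$ is reachable. Moreover, (4) gives $t_H\cdot e=t_H\cdot s_H=t_Q\cdot s_Q=m\cdot e$, so $t_H=m$.

Now let $A$ be reachable with language $L_Q$. By (4), $m\cdot e_H=t_H\cdot e_H=t_A\cdot e_A$, and diagonal fill-in provides $g\colon A\to H$ with $g\cdot e_A=e_H$. It is a homomorphism, because $F_Ie_A$ and $e_A$ are epic and
$$g\cdot\alpha_A\cdot F_Ie_A=e_H\cdot\alpha=\alpha_H\cdot F_Ig\cdot F_Ie_A,\qquad f_H\cdot g\cdot e_A=L_Q=f_A\cdot e_A.$$
Any homomorphism $g'\colon A\to H$ satisfies $g'\cdot e_A=e_H$ by initiality, so $g'=g$. Therefore $H$ is minimal. ∎

**Remark 5.3 (Complexity).** Suppose that chains of subobjects of $Q$ have at most $p$ strict steps, and chains of quotients at most $q$. By the proof above, the calls of "Extend $s$" and the counterexamples together number at most $p$, and "Extend $t$" is called at most $q$ times. This recovers the linear bound of [13, Remark 4.13] and sharpens it: the analysis there allows $p+q$ counterexamples and $2(p+q)$ updates in total.

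**Example 5.4 (Nominal automata).** Let $\mathscr D$ be the category of nominal sets, with $I=1$ and the (surjective, injective) factorization system. Subobjects of $Q$ are unions of orbits, and $\operatorname{im}s_Q$ contains the initial state from the start. So if $Q$ has $n$ orbits, there are at most $n-1$ counterexamples and at most $n$ equivalence queries. This applies to all the nominal automata of [13], including those with name binding. The estimate in [13] depends also on the maximal support size $k$, as does the $O(nk)$ bound stated in [11] for the related algorithm of [10].

## 6 Conclusions and Future Work

Termination and correctness of Generalized L\* both follow from the fact that a hypothesis simulates the target on the part of the target that the table has reached. Proving this directly removes the auxiliary invariants, the second hypothesis and the pullback assumption. It also shows that the number of equivalence queries is controlled by subobjects alone.

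Lemmas 5.1 and 5.2 use the hypothesis only through (3), and their proofs never mention the right adjoint. A natural next step is to use them for a common treatment of adjoint automata and the tree automata of [7].

## References

[1] J. Adámek. Free algebras and automata realizations in the language of categories. *Comment. Math. Univ. Carolinae* 15(4), 589–602, 1974.

[2] J. Adámek, H. Herrlich, G. E. Strecker. *Abstract and Concrete Categories*. Wiley, 1990.

[3] J. Adámek, D. Lücke, S. Milius. Recursive coalgebras of finitary functors. *RAIRO Theor. Inform. Appl.* 41(4), 2007.

[4] D. Angluin. Learning regular sets from queries and counterexamples. *Inform. and Comput.* 75(2), 87–106, 1987.

[5] S. Barlocco, C. Kupke, J. Rot. Coalgebra learning via duality. *FoSSaCS 2019*. arXiv:1902.05762.

[6] T. Colcombet, D. Petrişan, R. Stabile. Learning automata and transducers: a categorical approach. *CSL 2021*. arXiv:2010.13675.

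[7] G. van Heerdt, T. Kappé, J. Rot, M. Sammartino, A. Silva. A categorical framework for learning generalised tree automata. *CMCS 2022*. arXiv:2001.05786 (numbering as in the 2020 preprint).

[8] G. van Heerdt, M. Sammartino, A. Silva. CALF: categorical automata learning framework. *CSL 2017*. arXiv:1704.05676.

[9] B. Jacobs, A. Silva. Automata learning: a categorical perspective. In *Horizons of the Mind*, LNCS 8464, 2014.

[10] J. Moerman, M. Sammartino, A. Silva, B. Klin, M. Szynwelski. Learning nominal automata. *POPL 2017*. arXiv:1607.06268.

[11] J. Moerman, M. Sammartino. Residuality and learning for nondeterministic nominal automata. arXiv:1910.11666.

[12] J. Rutten. Universal coalgebra: a theory of systems. *Theoret. Comput. Sci.* 249(1), 3–80, 2000.

[13] H. Urbat, L. Schröder. Automata learning: an algebraic approach. *LICS 2020*. arXiv:1911.00874.

## A Appendix: Omitted Details

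We check that the constructions of Section 4 are well defined under Assumptions 3.1.

**Details for Definition 4.2.** By (1),
$$m\cdot l\cdot\mathsf{inr}=h_{F_Is,t}\cdot\mathsf{inr}=t_Q\cdot\delta_Q\cdot F(s_Q),$$
$$\mathsf{outr}\cdot r\cdot e=\mathsf{outr}\cdot h_{s,G_Ot}=G(t_Q)\cdot\delta_Q^@\cdot s_Q.$$
The right-hand sides are transposes of each other, so the square defining $\delta_H$ commutes. Its diagonal exists because $Fe\in\mathcal E$ and $m\in\mathcal M$.

**Details for Definition 4.3.** The injections $j_M$ are jointly epic. So if $L_H\ne L_Q$, the identity of some $F_I^M0$ is a counterexample.

Since $F0\cong0$, we have $F_I0\cong I$. Hence $w_0$, and with it every $w_n$, lies in $\mathcal M$. Each $w_n$ is also a coalgebra homomorphism $(F_I^n0,w_n)\to(F_I^{n+1}0,w_{n+1})$. Composing with these morphisms, we may assume $M=N$, without changing $s_A$ or $c_A$ for any automaton $A$.

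Now $[s,c]$ is a homomorphism from the usual coproduct coalgebra (cf. [12]) on $S+C$, whose structure is $\xi=[F_I\mathsf{inl}\cdot\sigma,\,F_I\mathsf{inr}\cdot\kappa]$. Factorize $[s,c]=s'\cdot k$ with $k\in\mathcal E$ and $s'\in\mathcal M$. As $F_Is'\in\mathcal M$, the square
$$F_Is'\cdot(F_Ik\cdot\xi)=(w_N\cdot s')\cdot k$$
has a diagonal, which makes $s'=s\vee c$ a subcoalgebra.

**Details for the extension steps.** We have $F_Is\cdot\sigma=w_N\cdot s\in\mathcal M$, so $\sigma\in\mathcal M$ by the dual of (I1). Thus $s_0=\sigma$, $s_1=\mathrm{id}$ is always an admissible choice in "Extend $s$". For any admissible choice, $s'=F_Is\cdot s_1$ lies in $\mathcal M$, and it is a coalgebra homomorphism because
$$F_Is'\cdot(F_Is_0\cdot s_1)=F_I(F_Is\cdot\sigma)\cdot s_1=F_I(w_N\cdot s)\cdot s_1=w_{N+1}\cdot s'.$$
The case of "Extend $t$" is dual.
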